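# The Exact Value of a Shortlist in Large Rank-Order Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer admits the $m$ strongest of $n$ contestants to a rank-order contest and does not disclose the cutoff. We ask by what factor this can raise expected total effort over the best rank-order contest without a shortlist. We assume linear costs and bounded i.i.d. abilities, and allow all prize structures and all symmetric equilibria, monotone or not. The factor never exceeds $1+1/\sqrt2$. Its maximum over ability distributions is exactly $(6n-9)/(4n-5)<3/2$ for two finalists and every $n\ge3$. For sufficiently large $n$, this is also the maximum over all shortlist sizes.

## 1 Introduction

Funding agencies, employers and tournament organizers often invite only their strongest applicants to compete. An invitation carries information: a finalist learns that her rivals are strong, and how strong she expects them to be depends on her own ability. Revenue equivalence then fails, and the organizer may obtain more effort from the same prizes. How much more?

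Liu et al. (2025) introduced the joint design of a shortlist and its prizes. They report that a shortlist multiplies total effort by $\Theta(n)$ and the maximum individual effort by $\Theta(\log n)$. These rates come from a strategy that solves the first-order condition but need not be an equilibrium. For example, take five contestants with abilities uniform on $[0,1]$, two finalists and a unit prize. That strategy has the strongest type incur a cost of $\frac{16}9\ln4-\frac43>1$, which exceeds the prize.

In equilibrium, total effort per unit of budget is at most the expected highest ability. Without a shortlist, the designer obtains the expected second-highest ability. The ratio of these two quantities tends to one for a fixed bounded distribution as $n$ grows, but for each $n$ it is unbounded across distributions. This leaves a natural question: **how much can a shortlist be worth, over all populations of contestants?**

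The difficulty is that monotone equilibria often do not exist, and no general formula is available for the equilibria that replace them. We bound all symmetric equilibria without computing them.

### 1.1 Main Results

**Model.** There are $n\ge3$ contestants with linear costs. Their abilities are drawn independently from a continuous distribution $F$ whose support is a bounded interval. The designer admits the top $m$, where $2\le m<n$, and divides a budget $B$ into rank-order prizes. Let $\mathrm{TE}$ be the expected total effort in a symmetric, possibly mixed, equilibrium. Let $\mathrm{OPT}$ be that of the best rank-order contest without a shortlist. We call $\mathrm{TE}/\mathrm{OPT}$ the *gain*.

#### 1.1.1 The largest gain

Write
$$\rho_n=\frac{6n-9}{4n-5}.$$

**Theorem 1 (Two Finalists).** *For $m=2$ and every $n\ge3$, the maximum gain over ability distributions, prize structures and symmetric equilibria is $\rho_n$.*

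**Theorem 2 (Exact Value of a Shortlist).** *For all sufficiently large $n$, the maximum gain over ability distributions, shortlist sizes, prize structures and symmetric equilibria is $\rho_n$. For such $n$, every shortlist with $m\ge3$ has gain at most $1.498$.*

The maximum is attained by a two-finalist winner-take-all contest and an explicit distribution that depends on $n$. We do not compute the threshold on $n$ in Theorem 2.

#### 1.1.2 Bounds for every number of contestants

**Theorem 3 (Universal Bound).** *For every $n$, $m$, ability distribution, prize structure and symmetric equilibrium, the gain is at most $1+1/\sqrt2$.*

**Theorem 4 (Long Shortlists).** *In the same generality, the gain is at most $1+O(m^{-1/2}\ln^{3/2}m)$, with an absolute implied constant.*

A constant bound for the maximum individual effort follows in Corollary 1.

### 1.2 Related Literature

Moldovanu and Sela (2001) show that winner-take-all maximizes total effort under linear costs when everyone is admitted. Chawla et al. (2019) study the maximum individual effort. Sun et al. (2024) introduce admission by ability rank, and Liu et al. (2025) add prize design and the comparison studied here.

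The closest work is Sun et al. (2025), which treats one prize. For perfect screening, they show that a strictly monotone equilibrium exists exactly when the *inflated type*, ability divided by admission probability, increases with ability. Among such equilibria, two finalists maximize revenue and can beat the second-price auction. We use their inflated type, and our extremal distribution is the boundary case in which it is constant. Our upper bounds allow several prizes and need no monotonicity condition. We know of no earlier upper bound on the gain that is independent of $F$.

Liu et al. (2026) also note the existence problem, and resolve it by disclosing the cutoff. The optimal total effort then equals $\mathrm{OPT}$ for every shortlist size. Our results therefore also measure the value of keeping the cutoff secret.

Finalists' abilities are affiliated. Krishna and Morgan (1997) give conditions for monotone equilibria in affiliated all-pay auctions. Rentschler and Turocy (2016) and Chi et al. (2019) construct non-monotone equilibria for discrete types, and the latter show that rents can vanish. Our rent bounds adapt the envelope method (Milgrom and Segal, 2002) to a deviation that need not be optimal.

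## 2 Model and Preliminaries

Contestant $i$ has a uniform quantile $q_i\in[0,1]$ and private ability $x_i=v(q_i)=F^{-1}(1-q_i)$. The function $v:[0,1]\to[0,\infty)$ is continuous and strictly decreasing. We write $x_{(j)}=v(q_{(j)})$ for the $j$-th highest ability.

The designer announces $m$ and prizes $V_1\ge\dots\ge V_m\ge0$ with sum at most $B$. She then admits the $m$ contestants with the smallest quantiles. A finalist learns only that she is admitted. Effort $b\ge0$ costs her $b/x_i$. Prizes are awarded in order of effort, with ties broken uniformly.

**Definition 1.** A *symmetric equilibrium* is a measurable assignment of an effort distribution to each type $q<1$ such that every type uses only best responses when the others follow the assignment.

Without a shortlist, the optimal contest is winner-take-all (Moldovanu and Sela, 2001). Revenue equivalence gives
$$\mathrm{OPT}=B\,\mathbb E x_{(2)}.$$

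Subtracting $V_m$ from all prizes does not change incentives, equal prizes induce no effort, and efforts scale with prizes. Unspent budget only lowers the gain. We therefore normalize
$$V_1=1,\qquad V_m=0,\qquad B=\sum_lV_l,\qquad r:=V_2 .$$
In particular, $B\ge1+r$.

Let $\mu$ be the measure on $[0,1]$ with $\mu([q,1])=v(q)$. Put
$$p_1(a)=\Pr[\mathrm{Bin}(n,a)=1],\qquad p_2(a)=\Pr[\mathrm{Bin}(n,a)\ge2].$$
Then
$$\mathbb E[x_{(1)}-x_{(2)}]=\int p_1\,d\mu,\qquad \mathbb Ex_{(2)}=\int p_2\,d\mu. \tag{1}$$

## 3 Contestant Equilibrium

### 3.1 Beliefs and Rents

**Proposition 1 (Existence).** *Every contest in the model has a symmetric equilibrium.*

Fix any such equilibrium and one contestant. Put $N=n-1$. Among the other $N$ quantiles, let $Y$, $Z$ and $T$ be the smallest, the $(m-1)$-th smallest and the $m$-th smallest. Type $q$ is admitted when $T>q$. Her strongest and weakest opponents are then $Y$ and $Z$. Write
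$$P(q)=\Pr[Y>q]=(1-q)^N,\qquad J(q)=\Pr[T>q],\qquad h=-J'/J.$$

Given $T=t$, the opponents' quantiles are i.i.d. uniform on $[0,t]$. Let $\Phi_t(b)$ be the expected prize from effort $b$ against them when all ties are won. Define
$$W(q,b)=\mathbb E[\Phi_T(b);T>q],\qquad Q(q,b)=W(q,b)/J(q),$$
$$U(q,b)=v(q)W(q,b)-J(q)b,\qquad R(q)=\max_bU(q,b)\ge0.$$

An arbitrarily small increase in effort wins all ties. Hence equilibrium efforts maximize $U(q,\cdot)$, and $R(q)$ is the equilibrium *rent*, measured before admission and in units of effort.

**Lemma 1 (From Rents to Total Effort).** *We have*
$$\mathrm{TE}\le\mathbb E[x_{(1)}+(B-1)x_{(2)}]-n\int_0^1R(q)\,dq.$$
*Suppose that $R(q)\ge\int_{[q,1]}K(q,a)\,\mu(da)$ for almost every $q$, where $K\le1$. Put*
$$\Lambda(a)=p_1(a)-n\int_0^aK(q,a)\,dq.$$
*If $\Lambda\le\gamma Bp_2$ on $[0,1]$, then the gain is at most $1+\gamma$.*

### 3.2 Lower Bounds on Rents

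With two finalists, the inflated type $w=v/J$ gives a sufficient bound even when it is not monotone.

**Lemma 2 (Two-Finalist Bound).** *If $m=2$, then*
$$\mathrm{TE}\le\mathbb E\big[J(q_{(1)})\min\{w(q_{(1)}),w(q_{(2)})\}\big].$$

For larger shortlists, we let a contestant match the highest effort of all weaker types down to a chosen quantile $A$. Let $\Omega_A(a)$ be the expected prize of type $a$, counted as zero if she is not admitted, when she beats exactly the opponents with quantiles in $(a,A]$. For $a\ge A$, both $\Omega_A(a)$ and $\Omega_A(a)/J(a)$ are taken to be zero. The first prize alone gives
$$\Omega_A(a)\ge\big(P(a)-\Pr[Z>A]\big)^+. \tag{2}$$

**Lemma 3 (Matching the Weaker Types).** *Let $0<q<A<1$. Then $R(q)\ge\int_{[q,1]}K(q,a)\,\mu(da)$ in each of the following cases.*

*(a) The function $D(u,t)\ge0$ is continuous, is nondecreasing in $u$, and satisfies $Q(u,b)-\Phi_t(b)\le D(u,t)$ for all $b$ and $0<t\le u<1$. The kernel is*
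$$K(q,a)=\Omega_A(a)-\mathbb E[D(a\wedge A,T);T<a\wedge A].$$

*(b) The function $\eta$ is continuous and satisfies $Q(t,b)-\Phi_t(b)\le\eta(t)$ for all $b$ and $0<t<1$. The kernel is*
$$K(q,a)=J(q)\left(\frac{\Omega_A(a)}{J(a)}-\int_q^{a\wedge A}h(t)\eta(t)\,dt\right).$$

The subtracted terms are the cost of matching weak types, who may work hard because they expect weak rivals. The next lemma limits this optimism. Put $L(u)=\mathbb E[\ln T\mid T>u]$, so that
$$\mathbb E[L(u)-\ln T;T<u]=L(u)-L(0). \tag{3}$$

**Lemma 4 (Limited Optimism).** *The following choices are valid in Lemma 3.*

*(i) For every $m$, $D=1$ or $D(u,t)=\min\{1,B(L(u)-\ln t)\}$.*

*(ii) For $m\ge4$, $D(u,t)=\min\{1,r+\frac49(1-r)(L(u)-\ln t)\}$.*

*(iii) For $m=3$, with $\pi_j=\Pr[\mathrm{Bin}(N,t)=j]/J(t)$,*
$$\eta(t)=(1-r)\frac{(2\pi_0+\pi_1)^2}{4(\pi_0+\pi_1)}+r(\pi_0+\pi_1).$$

## 4 Shortlist vs. No Shortlist

### 4.1 Two Finalists

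If ability equals admission probability, a stronger contestant's cost advantage is exactly offset by the stronger opposition she expects.

**Proposition 2 (Full Extraction).** *If $v=J$, then $b(q)=P(q)$ is an equilibrium of the winner-take-all contest, and $\mathrm{TE}=\mathbb Ex_{(1)}$. For $m=2$, its gain is $\rho_n$.*

The matching upper bound comes from an inequality for order statistics.

**Lemma 5 (Sharp Set Inequality).** *For $m=2$, $n\ge3$ and every measurable $S\subseteq[0,1]$,*
$$\mathbb E[J(q_{(1)});q_{(1)},q_{(2)}\in S]\le\rho_n\,\mathbb E[J(q_{(2)});q_{(2)}\in S].$$

Apply this to $S=\{w>\lambda\}$ and integrate over $\lambda>0$. Lemma 2 then gives
$$\mathrm{TE}\le\rho_n\mathbb E[J(q_{(2)})w(q_{(2)})]=\rho_n\mathrm{OPT}.$$
Together with Proposition 2, this proves Theorem 1.

### 4.2 Three or More Finalists

We apply Lemma 3 to the strongest types and use $R\ge0$ for the rest. The simplest choice, $D=1$, already gives a constant.

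**Proposition 3 (Every Contest Size).** *For $m\ge3$, the gain is at most $1+V_1/(\sqrt2B)$.*

This and Theorem 1 prove Theorem 3. To get below $3/2$, we let $A$ depend on the deviating type, so that only the very strongest types match the very weakest.

**Proposition 4 (Large Contests).** *As $n\to\infty$, the gain is at most $1.497+o(1)$, uniformly over $m\ge3$, ability distributions, prize structures and symmetric equilibria.*

Since $\rho_n\to3/2$, Theorem 2 follows. Theorem 4 uses the same deviation together with the concentration of $\ln T$, and is proved in Appendix B.

### 4.3 Maximum Individual Effort

In a highest-bid-wins all-pay auction with i.i.d. values, the expected highest bid in the symmetric equilibrium is at least half the expected revenue (Chawla et al., 2019). Without a shortlist, the designer can thus obtain an expected maximum effort of at least $\mathrm{OPT}/2$. Since maximum effort never exceeds total effort, Theorems 1–3 give the following.

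**Corollary 1 (Maximum Individual Effort).** *In every symmetric equilibrium with a shortlist, the expected maximum effort is at most $2+\sqrt2$ times the optimum without a shortlist. The factor is below $3$ if $m=2$ or $n$ is sufficiently large.*

## 5 Towards Practical Applications

**Size of the benefit.** With two finalists, the largest possible improvement in total effort is $28.6\%$ for $n=3$, $40\%$ for $n=5$ and $45.7\%$ for $n=10$. For $n=3$, it is attained by $F(x)=1-\sqrt{1-x}$ on $[0,1]$.

**Length of the shortlist.** By Theorem 4, improving total effort by a fixed percentage requires a shortlist whose size is bounded independently of $n$ and $F$. Admitting a fixed fraction of a large field may save evaluation costs, but any resulting improvement in total effort vanishes as the field grows.

## 6 Conclusion and Future Works

Under linear costs and symmetric play, the largest possible gain from a shortlist tends to $3/2$ as the field grows. In large fields, only two finalists attain the maximum.

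Several questions remain. We have not shown that $\rho_n$ bounds the gain for $m\ge3$ at every $n$. We do not claim that Theorem 4 or Corollary 1 is tight. Asymmetric equilibria and nonlinear costs are not covered.

## References

- S. Chawla, J. Hartline and B. Sivan (2019). Optimal crowdsourcing contests. *Games and Economic Behavior* 113, 80–96.
- C. K. Chi, P. Murto and J. Välimäki (2019). All-pay auctions with affiliated binary signals. *Journal of Economic Theory* 179, 99–130.
- V. Krishna and J. Morgan (1997). An analysis of the war of attrition and the all-pay auction. *Journal of Economic Theory* 72, 343–362.
- H. Liu, N. Li, W. Li, Q. Qi and C. Yu (2025). Optimal contest design with entry restriction. arXiv:2502.09014.
- H. Liu, N. Li, W. Li, Q. Qi and C. Yu (2026). When everyone can submit: Designing contests with transparent pre-selection. arXiv:2602.11914.
- P. Milgrom and I. Segal (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70, 583–601.
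- P. Milgrom and R. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10, 619–632.
- B. Moldovanu and A. Sela (2001). The optimal allocation of prizes in contests. *American Economic Review* 91, 542–558.
- L. Rentschler and T. Turocy (2016). Two-bidder all-pay auctions with interdependent valuations, including the highly competitive case. *Journal of Economic Theory* 163, 435–466.
- F. Sun, Y. Sun, C. Yan and L. Jin (2024). Restricting entries to all-pay contests. arXiv:2205.08104.
- Y. Sun, F. Sun, C. Yan and J. Wu (2025). The role of prescreening in auctions with predictions. arXiv:2502.12117.

## A Missing Proofs in Section 3

### Proof of Proposition 1

We use the standard discretization in distributional strategies (Milgrom and Weber, 1985). Restrict efforts to multiples of $1/k$ in $[0,v(0)+1]$. Payoffs are then continuous in the joint laws of type and effort, and linear in one's own law. The Kakutani–Fan–Glicksberg theorem gives a symmetric equilibrium law $\sigma_k$. Pass to a weakly convergent subsequence with limit $\sigma$.

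Suppose that effort has an atom at $b$ under $\sigma$. Then some $\delta>0$ satisfies
$$\sigma_k\big([0,1-\delta)\times(b-\varepsilon,b+\varepsilon)\big)>\delta$$
for every $\varepsilon>0$ and all large $k$. Take the lowest effort in this window that these types use with positive probability, and one of these types for whom it is optimal.

With probability at least $\delta^{n-1}$, a specified set of $m-1$ others falls in this rectangle and everyone else has quantile above $1-\delta$. She is then admitted, and finishes last with probability at least $1/m$. Moving just above the window gains at least $v(1-\delta)\delta^{n-1}/m$ and costs at most $2\varepsilon+1/k$. This is a contradiction for small $\varepsilon$ and large $k$.

Thus $\sigma$ has no effort atoms. Tie probabilities vanish and payoffs converge uniformly, so $\sigma$ is carried by best responses. Changing the strategy on a null set of types gives an equilibrium. ∎

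### Proof of Lemma 1

Summing rents gives
$$n\int_0^1R=\mathbb E\sum_ix_i\cdot\mathrm{prize}_i-\mathrm{TE}.$$
The sum inside the expectation is at most $x_{(1)}+(B-1)x_{(2)}$. By (1) and Fubini's theorem,
$$\mathrm{TE}\le\mathrm{OPT}+\int\Lambda\,d\mu\le(1+\gamma)\mathrm{OPT}.\qquad∎$$

### Proof of Lemma 2

Fix $q<1$. Let $u(\lambda)=\max_b\{\lambda W(q,b)-b\}$, with a maximizer $b_\lambda$. Then $u$ is convex and Lipschitz, $u(0)=0$, and $u'(\lambda)=W(q,b_\lambda)$ almost everywhere.

Let $t>q$ satisfy $w(t)<\lambda$, and let $b$ be optimal for $t$. If $b>b_\lambda$, then
$$0<b-b_\lambda\le w(t)[W(t,b)-W(t,b_\lambda)]<\lambda[W(q,b)-W(q,b_\lambda)].$$
The last step holds because $\Phi_T$ is nondecreasing and $\{T>t\}\subseteq\{T>q\}$. This contradicts the choice of $b_\lambda$.

Hence $W(q,b_\lambda)\ge\Pr[Y>q,\ w(Y)<\lambda]$. Integrating over $\lambda\le w(q)$ gives
$$R(q)=J(q)u(w(q))\ge J(q)\,\mathbb E[(w(q)-w(Y))^+;Y>q].$$
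So $n\int R\ge\mathbb E[J(q_{(1)})(w(q_{(1)})-w(q_{(2)}))^+]$. Apply Lemma 1 with $B=1$. ∎

### Proof of Lemma 3

For $t\in[q,A]$, let $\bar b(t)$ be the largest effort that maximizes $U(u,\cdot)$ for some $u\in[t,A]$. It exists because maximizers are at most $v(0)$, $U$ is upper semicontinuous, and $R$ is continuous.

Let $\tilde U$ be $U$ in case (a) and $U/J$ in case (b). Partition $[q,A]$ with mesh $\delta$. For adjacent points $t'<t''$, consider
$$\tilde U(t',\bar b(t'))-\tilde U(t'',\bar b(t'')).$$
If $\bar b(t')=\bar b(t'')$, this is an increment at a fixed effort. Otherwise $\bar b(t')$ is optimal for some $u\in[t',t'')$, so the difference is at least
$$[\tilde U(t',\bar b(t'))-\tilde U(u,\bar b(t'))]+[\tilde U(u,\bar b(t''))-\tilde U(t'',\bar b(t''))].$$
Each bracket is again an increment at a fixed effort.

Sum over the partition, using $R(q)\ge U(q,\bar b(q))$ and $U(A,\bar b(A))\ge0$. At a fixed effort, $\partial_tW=\Phi_tJ'$ and $\partial_tQ=h(Q-\Phi_t)$. We obtain a step function $b(t)=\bar b(t^*)$, with $|t^*-t|\le\delta$, such that in case (a)
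$$R(q)\ge\int_q^AW(t,b(t))\,\mu(dt)-\int_q^A[b(t)-v(t)\Phi_t(b(t))]\,|J'(t)|\,dt,$$
and in case (b)
$$\frac{R(q)}{J(q)}\ge\int_q^AQ(t,b(t))\,\mu(dt)-\int_q^Av(t)h(t)[Q(t,b(t))-\Phi_t(b(t))]\,dt.$$

All types in $[t+\delta,A]$ exert at most $b(t)$. Therefore $W(t,b(t))\ge\Omega_A(t+\delta)$, and $\Omega_A$ is continuous. Letting $\delta\to0$, substituting $v(t)=\mu([t,1])$ and applying Fubini's theorem proves (b).

For (a), the effort $b(t)$ is optimal for some $u\in[t-\delta,A]$. Since rents are nonnegative, $b(t)\le v(u)Q(u,b(t))$. If $u\ge t$, then
$$b(t)-v(t)\Phi_t(b(t))\le v(u)D(u,t)\le\int_{[t,1]}D(a\wedge A,t)\,\mu(da).$$
If $u<t$, replace $u$ by $t$. The error vanishes uniformly as $\delta\to0$, because $vQ$ is continuous in the type on $[q,A]$, uniformly in effort. Fubini's theorem now gives (a). ∎

### Proof of Lemma 4

The bound $D=1$ holds because prizes lie in $[0,1]$. Fix $b$, and let $\alpha(t)$ be the mass of types in $[0,t]$ who exert more than $b$. Then
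$$\Phi_t(b)=\Psi(\alpha(t)/t),\qquad\text{where }\Psi(p)=\mathbb EV_{1+\mathrm{Bin}(m-1,p)}.$$
For $\tau\ge t$, we have $\Phi_\tau(b)\le\Psi(\alpha(t)/\tau)$. Moreover,
$$-p\Psi'(p)=\sum_{l<m}l(V_l-V_{l+1})\Pr[\mathrm{Bin}(m-1,p)=l]\le B.$$
Thus $\Phi_\tau(b)-\Phi_t(b)\le B\ln(\tau/t)$. Averaging over $\tau=T$ given $T>u$ proves (i).

For (ii), $\Psi(p)$ equals $(1-r)(1-p)^{m-1}$ plus a term in $[0,r]$. Apply the same argument to the first part, using
$$(m-1)p(1-p)^{m-2}\le\left(1-\tfrac1{m-1}\right)^{m-2}\le\tfrac49.$$

For (iii), put $p=\alpha(t)/t$. Given $T>t$, exactly $j$ opponents lie in $[0,t]$ with probability $\pi_j$. Each of them exerts more than $b$ independently with probability $p$. Ignoring the other opponents only increases the prize, so
$$Q(t,b)-\Phi_t(b)\le(1-r)[\pi_0(2p-p^2)+\pi_1(p-p^2)]+r(\pi_0+\pi_1)p^2.$$
Maximize the two terms separately over $p\in[0,1]$. ∎

## B Missing Proofs in Section 4

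### Proof of Proposition 2

Effort $b$ wins only if $P(Y)\le b$, and $P(Y)$ is uniform. Hence $U(q,b)=J(q)(W(q,b)-b)\le0$, with equality at $b=P(q)$. The strategy is therefore an equilibrium. Rents vanish and the strongest contestant wins, so $\mathrm{TE}=\mathbb Ex_{(1)}$.

For $m=2$, we have $J(q)=(1-q)^{n-2}(1+(n-2)q)$. Direct integration gives
$$\mathbb EJ(q_{(1)})=\frac{3n}{2(2n-1)},\qquad\mathbb EJ(q_{(2)})=\frac{n(4n-5)}{2(2n-1)(2n-3)}.$$
Their ratio is $\rho_n$. ∎

**Lemma 6.** *Let $\alpha,\beta:[0,1]\to[0,1]$ be concave, with $\int\alpha+\int\beta=1$. For all measurable $S_1,S_2\subseteq[0,1]$,*
$$|S_1||S_2|\le\int_{S_1}\alpha+\int_{S_2}\beta.$$

*Proof.* The increasing rearrangement of a concave function is concave, because the lengths of its nonempty superlevel intervals are concave in the level. We may thus assume that both functions are nondecreasing, $S_1=[0,s]$ and $S_2=[0,t]$. By symmetry, let $c=\int\alpha\le1/2$. The case $c=0$ is immediate.

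Concavity gives $\int_0^s\alpha\ge cs^2$. Put $\beta_0(u)=\min\{1,u/(2c)\}$, whose integral is $1-c=\int\beta$. Since $\beta(u)/u$ is nonincreasing and $\beta\le1$, the difference $\beta-\beta_0$ changes sign at most once, from positive to negative. Therefore
$$\int_0^t\beta\ge\int_0^t\beta_0=\max_{0\le p\le1}(pt-cp^2)\ge st-cs^2.\qquad∎$$

### Proof of Lemma 5

Put $\rho=\rho_n$, $k=n-2$, $c=1/N$, $M(t)=\int_0^tJ$ and $d\nu=-dP$. We also write $M$ for the measure $J(t)\,dt$. Then $J(t)=(1-t)^k(1+kt)$ and $dM/d\nu=(1+kt)/N$. The joint law of $(q_{(1)},q_{(2)})$ is $n\,ds\,d\nu(t)$ on $s<t$, so the claim reads
$$\iint_{s<t;\ s,t\in S}dM(s)\,d\nu(t)\le\rho\int_StJ(t)\,d\nu(t).$$

Let $S_1=S\cap[0,c]$ and $S_2=S\cap(c,1]$. The left side is at most
$$\int_{S_1}M(t)\,d\nu(t)+\int_{S_2}P\,dM+M(S_1)\nu(S_2).$$
It therefore suffices to prove
$$M(S_1)\nu(S_2)\le\int_{S_1}\alpha\,dM+\int_{S_2}\beta\,d\nu, \tag{4}$$
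where
$$\alpha(s)=\frac{N(\rho sJ(s)-M(s))}{1+ks},\qquad\beta(t)=J(t)\left(\rho t-\frac{1-t}N\right).$$

By Proposition 2, equality holds in (4) for $S=[0,1]$. Lemma 6, after rescaling, gives (4) once we check two properties:

- On $[0,c]$, $\alpha$ is concave as a function of $M$ and lies in $[0,P(c)]$.
- On $[c,1]$, $\beta$ is concave as a function of $P$ and lies in $[0,M(c)]$.

*Concavity of $\alpha$.* With $z=1+ks$,
$$\frac1N\frac{d\alpha}{dM}=\frac1z\left(\rho\frac{1-Ns}{1-s}-1\right)+\frac{kM}{z^2J}.$$
Its derivative in $s$ is
$$\frac k{z^2}\left(2-\rho\frac{2-2s+Ns^2}{(1-s)^2}\right)+\frac{k^2M}{z^3J}\left(\frac{Ns}{1-s}-2\right).$$
Both terms are nonpositive on $[0,c]$, since $\rho>1$ and $N\ge2$.

*Concavity of $\beta$.* With $\lambda=\rho N+1$,
$$N^2\frac{d\beta}{dP}=\frac{Nkt(\lambda t-1)}{1-t}-\lambda(1+kt).$$
For $t\ge c$, its derivative in $t$ is at least $Nk(2\lambda t-1)-\lambda k\ge k(\lambda-N)>0$. Since $P$ decreases in $t$, concavity follows.

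*Range of $\alpha$.* We have $J(c)\ge2/e$, because
$$\ln\frac{J(c)}2=-1+\sum_{j\ge1}\frac1{jN^j}\left(\frac1{j+1}-\frac1{2^j}\right)\ge-1.$$
For $n\ge4$, it follows that $\rho J(c)\ge30/(11e)>1\ge NM(c)$. For $n=3$, $\rho J(c)=27/28>11/12=NM(c)$. Thus $\alpha(c)\ge0=\alpha(0)$, and concavity gives $\alpha\ge0$. Since $M(s)\ge sJ(s)$,
$$\alpha(s)\le(\rho-1)Ns(1-s)^k\le\tfrac12(1-c)^k\le P(c).$$

*Range of $\beta$.* Clearly $\beta\ge0$ on $[c,1]$. Put $y=Nt/(1-t)$. From $\rho<3/2$ and $(y-4)^2\ge0$, we get $(1+y)(\rho y-1)\le\frac{25}{24}\rho y^2$. Hence
$$N\beta=(1-t)^n(1+y)(\rho y-1)\le\tfrac{25}{24}\rho N^2t^2(1-t)^{n-2}\le\tfrac{25}6\rho d_n,$$
where $d_n=(1-1/n)^2(1-2/n)^{n-2}$. This sequence decreases, since
$$\ln d_n=-2+\sum_{j\ge1}\frac2{jn^j}\left(\frac{2^j}{j+1}-1\right).$$
For $n\ge5$ we obtain $N\beta\le\frac{25}4d_5=0.864$. For $n=3,4$, substitution gives $N\beta<0.8$. Finally, $J$ is concave on $[0,c]$, so $NM(c)\ge(1+2/e)/2>0.867$. ∎

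In the remaining proofs we write $s=nq$ and $y=na$, so that $p_1(a)=yP(a)$. For types to which Lemma 3 is not applied, we take $K=0$.

### Proof of Proposition 3

Let $\gamma=1/\sqrt2$. For $s\le\gamma$, use Lemma 3(a) with $D=1$ and let $A\uparrow1$. By (2), we may take $K(q,a)=P(a)-(1-J(a))$. Thus
$$\Lambda(a)\le(y-\gamma)^+P(a)+\gamma(1-J(a)).$$
Since $m\ge3$, we have $1-J(a)\le\Pr[\mathrm{Bin}(n,a)\ge3]$. Also, for $a<1$,
$$\Pr[\mathrm{Bin}(n,a)=2]=P(a)\frac{y^2}2\,\frac{n-1}{n-y}\ge P(a)\frac{y^2}2\min\{y,1\}.$$
The AM–GM inequality gives both $y\le\gamma(1+y^2/2)$ and $y\le\gamma(1+y^3/2)$. Hence $\Lambda\le\gamma p_2$, and Lemma 1 applies. ∎

### Proof of Proposition 4

If $r>1/2$, Proposition 3 bounds the gain by $1.472$. Assume $r\le1/2$. By Lemma 1, it suffices to show, uniformly in $a$, that
$$\Lambda(a)\le(1+r)(0.497+o(1))\,p_2(a). \tag{5}$$

Write $\Pi_j(y)=e^{-y}\sum_{i<j}y^i/i!$. Uniformly in $y$,
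$$P\to e^{-y},\qquad p_1\to ye^{-y},\qquad p_2\to1-\Pi_2(y).$$
For $y\le1$, we have $p_2\ge(1-2/e-o(1))y^2$, where $1-2/e>0.264$. For $y\ge1$, $p_2$ is bounded away from zero, so additive $o(1)$ errors are harmless.

For $0<s\le1$, define $A(s)$ by
$$\Pr[Z>A(s)]=\theta(s):=\min\{s/6,\theta_0\},$$
with a constant $\theta_0<0.043$ chosen below. Since $\Pr[Z>1/n]\ge P(1/n)>1/e$, we have $A(s)>q$.

**Case 1: $m\ge4$.** Take $\theta_0=\Pi_4(8)$, and apply Lemmas 3(a) and 4(ii) for $s\le1$. For $y\le1$, (2) and $D\le1$ give
$$\Lambda\le\int_0^y\theta+y(1-J(a))\le\frac{y^2}{12}+\frac{y^5}{24}\le\frac{y^2}8.$$
This implies (5) in that range.

For $y\ge1$, let $X$ be a Gamma variable of shape $4$, whose tail is $\Pi_4$. Define the increasing function
$$C(y)=\tfrac49\big(\mathbb E[\ln X\mid X>y]-\mathbb E\ln X\big)=\tfrac49\big(\ln y-\mathbb E\ln X+\ell(y)\big).$$
Here $\mathbb E\ln X=1.25611\ldots$, and
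$$\ell(y)=\frac{6e^yE_1(y)+11+5y+y^2}{6+6y+3y^2+y^3},\qquad E_1(y)=\int_y^\infty\frac{e^{-z}}z\,dz.$$

The variable $T$ has law $\mathrm{Beta}(m,n-m)$. Multiply it by an independent $\mathrm{Gamma}(n)$ variable and, if $m>4$, by an independent $\mathrm{Beta}(4,m-4)$ variable. The product has the law of $X$. Under this coupling,
$$L(u)-L(0)=\mathbb E[\ln X\mid T>u]-\mathbb E\ln X.$$
Among events of a given probability, an upper tail of $X$ maximizes the conditional mean of $\ln X$. Therefore
$$\tfrac49(L(u)-L(0))\le C(\Pi_4^{-1}(J(u))).$$

Now $J(a\wedge A(s))\ge\max\{\Pr[\mathrm{Bin}(N,a)\le3],\theta(s)\}$, and the binomial probability tends to $\Pi_4(y)$ uniformly. Also $\Pi_4C'=\frac49\ell\,|\Pi_4'|$ and $\ell\le1/5$ on $[8,\infty)$, so
$$\int_0^1C(\Pi_4^{-1}(\theta(s)))\,ds=C(8)+6\int_8^\infty\Pi_4C'\le0.434+\tfrac8{15}\theta_0<0.457.$$

Put $\bar C=\min\{C,0.457\}$ and $I=(y-1)e^{-y}+\min\{\theta_0,e^{-y}\}$. By (2), (3) and dominated convergence,
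$$\Lambda\le(1-r)(I+\bar C)+r(I+1-\Pi_4)+o(1). \tag{6}$$

Let $f(y)=(3y-1)e^{-y}/2$, which peaks at $y=4/3$. Then
$$I+\bar C+\tfrac12\Pi_2=f+\min\{\theta_0,e^{-y}\}+\bar C.$$
Monotonicity gives the following upper bounds for the three terms.

| Range of $y$ | $f$ | $\min\{\theta_0,e^{-y}\}$ | $\bar C$ | Sum |
|---|---|---|---|---|
| $[1,1.75]$ | 0.396 | 0.043 | 0.052 | 0.491 |
| $[1.75,2]$ | 0.370 | 0.043 | 0.068 | 0.481 |
| $[2,2.5]$ | 0.339 | 0.043 | 0.103 | 0.485 |
| $[2.5,3]$ | 0.267 | 0.043 | 0.139 | 0.449 |
| $[3,4]$ | 0.200 | 0.043 | 0.209 | 0.452 |
| $[4,6]$ | 0.101 | 0.019 | 0.333 | 0.453 |
| $[6,\infty)$ | 0.022 | 0.003 | 0.457 | 0.482 |

Thus $I+\bar C\le0.491(1-\Pi_2)$.

Next, $I\le y^2e^{-y}/2$. For $y\ge2$ this follows from $I\le ye^{-y}$, and on $[1,2]$ it follows from $\theta_0<e^{-2}/2$. Hence $I+1-\Pi_4\le1-\Pi_2$. Since $0.491(1-r)+r\le0.497(1+r)$ for $r\le1/2$, (6) implies (5).

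**Case 2: $m=3$.** Take $\theta_0=\Pi_2(5)$, and apply Lemmas 3(b) and 4(iii) for $s\le s_r:=1/(1+r)$. Write
$$\Lambda=p_1-K_++K_-,$$
where $K_+$ and $K_-$ are the integrals over $s$ of the two terms of the kernel.

*Step 1: the term $K_-$.* At $t=z/n$, we have $h/n=(n-3)\pi_2/(n-z)$, and $(\pi_0,\pi_1,\pi_2)$ converges to the probability vector proportional to $(1,z,z^2/2)$. On bounded ranges of $z$, $h\eta/n$ therefore converges, with uniformly vanishing relative error, to
$$g_r(z)=g(z)\left(1-r+r\frac{4(1+z)^2}{(2+z)^2}\right),\qquad g(z)=\frac{(\zeta^2-1)^2}{2\zeta(\zeta^2+1)^2},\quad\zeta=1+z.$$

The function $g$ is unimodal, with its peak at $\zeta^2=4+\sqrt{17}$. This gives $g<0.107$ everywhere and $g<0.092$ for $z\ge3.5$. For $z\le1$, we also have $g\le0.107z$, because $(\zeta+1)^2/(2\zeta)\le9/4$ and $(\zeta-1)/(\zeta^2+1)^2<0.04752$.

The quantile $z/n$ contributes to $K_-$ only through types $s\le z\wedge s_r$ with $nA(s)>z$. Their measure is at most $z\wedge s_r$. For $z>5$, it is at most $6\Pi_2(z)$ in the limit. Moreover:

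- $g_r\le(1+r)g$ on $[0,1]$.
- $s_rg_r\le\frac{1+2r}{1+r}g\le(1+r)g$ on $[1,5]$.
- $g_r\le(1+r)/8$ everywhere, since in the limit $g_1=\pi_2(1-\pi_2)\le1/4$.

It follows that $K_-\le(1+r)G(y)+o(1)$, where $G(0)=0$ and
$$G'(z)=\begin{cases}0.107\min\{z^2,1\},&z\le3.5,\\0.092,&3.5<z\le5,\\\frac34\Pi_2(z),&z>5.\end{cases}$$
The error is uniform in $y$: beyond any fixed $z_0>5$, the contribution for large $n$ is at most $6\int_{z_0/n}^1Jh=6J(z_0/n)$, which is small for large $z_0$. For $y\le1$, the error is $o(1)y^2$.

*Step 2: the term $K_+$.* The event $Y\le a<Z\le A$ yields the second prize. Its probability is at least $Na\Pr[Y>a,Z\le A]$, because two successes in $N$ trials imply a success in the first $N-1$. Hence
$$\Omega_A(a)\ge(1+rNa)\Pr[Y>a,Z\le A].$$

For $y\le1$, use $J(q)\ge J(a)$, the monotonicity of $\theta$, and $(1+ry)(y\wedge s_r)\ge y$. They give
$$K_+\ge\int_0^y(P(a)-\theta(s))\,ds-o(1)y^2.$$
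Thus $\Lambda\le(1+r)(1/12+0.107/3+o(1))y^2$, which implies (5) in this range.

For $1\le y\le3.5$, we have $nA(s)\ge5-o(1)$ and
$$(1+ry)\int_0^{s_r}\Pi_3\ge\int_0^1\Pi_3=3-\frac{11}{2e}>0.976.$$
Therefore
$$K_+\ge0.976\,\frac{e^{-y}-(6-y)e^{-5}}{\Pi_3(y)}-o(1)\ge0.976(e^{-y}-e^{-5})-o(1).$$

The last step amounts to $(e^{-y}-e^{-5})(1-\Pi_3(y))\ge(5-y)e^{-5}$. The left side is log-concave, so its minimum on an interval is at an endpoint. On $[1,2]$, $[2,3]$ and $[3,3.5]$, it exceeds $0.028$, $0.024$ and $0.015$, respectively. The right side is at most $0.027$, $0.021$ and $0.014$.

*Step 3: the comparison for $y\ge1$.* We now have $\Lambda\le(1+r)(I+G)+o(1)$, where
$$I(y)=\begin{cases}(y-0.976)e^{-y}+e^{-5},&y\le3.5,\\ye^{-y},&y>3.5.\end{cases}$$
It remains to show that $H:=I+G+\Pi_2/2\le0.497$.

On $[1,3.5]$,
$$H(y)=(1.5y-0.476)e^{-y}+e^{-5}+0.107(y-2/3).$$
This function is concave up to $3.476/1.5$ and convex afterwards. We have $H(1.7)<0.4962$, $0<H'(1.7)<0.003$, $H'(1.75)<0$ and $H(3.5)<0.455$. Hence $H<0.497$ on this interval.

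On $(3.5,5]$, $H=(1.5y+0.5)e^{-y}+G(y)$ is convex, with endpoint values below $0.477$ and $0.496$. For $y>5$, $H'=(1.75-0.75y)e^{-y}<0$. This proves (5). ∎

### Proof of Theorem 4

By Theorem 1, we may assume $m\ge3$. Put $\sigma=(m-1)^{-1/2}$. In distribution, $\ln T=-\sum_{j=m}^N\xi_j/j$, with independent standard exponential variables $\xi_j$. For $\lambda\ge0$,
$$\mathbb Ee^{\lambda(\ln T-L(0))}=\prod_{j=m}^N\frac{e^{\lambda/j}}{1+\lambda/j}\le e^{\lambda^2\sigma^2/2}.$$
Applying Jensen's inequality given $T>u$ and optimizing over $\lambda$ yields
$$L(u)-L(0)\le\sigma\sqrt{2\ln(1/J(u))}.$$

For $s\le\ln m$, apply Lemma 3(a) with the second choice of $D$ in Lemma 4(i), and with
$$\Pr[Z>A(s)]=\theta(s):=\sigma se^{-s}.$$
Markov's inequality gives $\Pr[Z>q]\ge1-s/(m-1)>\theta(s)$, so $A(s)>q$.

For $y\le1$, (2) and $D\le1$ give $\Lambda\le\sigma y^2/2+y^{m+1}/m!=O(\sigma y^2)$. For $y>1$, use (2), (3), $P(a)\le e^{-y/2}$ and $J(A(s))\ge\theta(s)$ to get
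$$\Lambda\le(y-\ln m)^+e^{-y/2}+\sigma+B\sigma\int_0^{\ln m}\sqrt{2\ln(1/\theta(s))}\,ds=O(B\sigma\ln^{3/2}m).$$
Since $p_2$ is at least an absolute constant times $\min\{y^2,1\}$, Lemma 1 completes the proof. ∎
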